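# Sharp Limits of Pattern-Oriented Sampling for Weak Signals in Gaussian Datastreams

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Pattern-oriented sampling reads $m$ of $m_a$ datastreams at each time and moves the sensors to where the estimated change is large. Its existing theory needs a consistent estimate of the change. We study the detection boundary, where no such estimate exists, under independent Gaussian noise. For Gaussian random alternatives too weak to be estimated, feedback multiplies the squared efficacy of the best nonadaptive design by at most $(2+o(1))\log(m_a/m)$ as $m_a/m\to\infty$, and the constant 2 is sharp. For linear changes in $d$ Gaussian covariates, with $\log^2(em_a/m)\ll d\ll m$, we find the exact asymptotic minimax power over all adaptive designs. Reading the streams with the largest squared predictions is optimal, and it reaches the ceiling as the number of stages grows. For spread-out changes in a Sobolev ball on a grid of fixed dimension, under growth conditions on $m$, we also find the exact asymptotic minimax power. There feedback gives no gain, and $T$ readings of clumped sensors have effective sample size $T\sqrt{mm_a}$. Both results yield sharp thresholds, in probability, for the detection delay.

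**KEYWORDS:** Design-adaptive test; Detection boundary; Minimax power; Optimal sampling; Sequential change detection

## 1. Introduction

### 1.1. Motivation and Model

Ren, Zou, Chen, and Li (2022) considered the surveillance of $m_a$ datastreams with covariates $\mathbf s_1,\dots,\mathbf s_{m_a}\in\mathbb R^d$ when only $m$ streams can be read at a time. We use their model with a known baseline and independent Gaussian noise. At time $t$ we choose a set $S_t$ of $m$ distinct streams and observe
$$X_{ti}=\mu(\mathbf s_i)+e_{ti},\qquad i\in S_t,\tag{1}$$
where the $e_{ti}$ are independent $\mathcal N(0,1)$ variables. After $T$ stages we test $\mathbb H_0:\mu=0$. A *design* chooses $S_t$ from the covariates, the earlier responses and external randomization. It is *without feedback* if it ignores the responses.

Their pattern-oriented sampling (POS) draws the next streams from a density proportional to $\hat\mu^2$, where $\hat\mu$ is a kernel estimate. Their power analysis assumes that the error of $\hat\mu$ is negligible relative to the signal. Such a signal can already be detected from the first stage. The limit of detection is set by much weaker signals, for which $\hat\mu$ is almost pure noise. We ask whether following $\hat\mu$ still helps there, and how much any design can gain.

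### 1.2. Challenges and Connections to Existing Works

For a given design, the detection boundary is well understood. Ermakov (1990) found the exact minimax power over Sobolev balls, and Ingster and Sapatinas (2009) treated multivariate regression with a uniform design. For linear alternatives, see Goeman, van de Geer, and van Houwelingen (2006) and Ingster, Tsybakov, and Verzelen (2010).

The familiar gains from feedback come from learning the signal. Distilled sensing locates a few large coordinates (Haupt, Castro, and Nowak 2011; Castro 2014). Liu et al. (2026) obtained first-order optimal delay for a fixed functional change by estimating it consistently. When the measurement vectors are arbitrary unit vectors, nonadaptive detection is already nearly optimal (Arias-Castro 2012).

A finite pool of streams raises a different question. Balcan et al. (2012) showed that querying nearby points of a pool can speed up property testing. Wang, Yang, and Stufken (2019) improved estimation by selecting extreme covariates. We know of no earlier determination of the exact minimax power over all adaptive selections from a pool. The difficulty is that the design depends on the noise, so the usual second-moment formulas are not available.

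### 1.3. Our Contribution

Let $q=m/m_a$, let $Z\sim\mathcal N(0,1)$ have upper $\alpha$ quantile $z_\alpha$, and put
$$\psi=\psi(q)=\mathbb E\{Z^2\mid |Z|>z_{q/2}\}.$$
Then $\psi\ge1$, and $\psi\sim2\log(1/q)$ as $q\to0$. Informally, a test has efficacy $v$ if its power is $\Phi(v-z_\alpha)$.

1. Against any Gaussian random alternative that is too weak to be estimated (Assumption 1), feedback multiplies the best squared efficacy by at most $(1+\sqrt\psi)^2$. With two stages the bound is $(1+\psi)/2$.
2. For linear changes in many Gaussian covariates (Assumption 2), the minimax multiplier is exactly $\{1+(T-1)\psi\}/T$. Hence the two-stage bound is sharp for every $q$, and the general bound is sharp as $q\to0$ and $T\to\infty$. The gain is unbounded even though the signal cannot be estimated.
3. For spread-out Sobolev changes on a grid of fixed dimension (Assumption 3), the multiplier is exactly one. The minimax power is Ermakov's, with the sample size $Tm$ replaced by $T\sqrt{mm_a}$.

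### 1.4. Organization

Section 2 gives the general bound and the two exact solutions. Section 3 treats sequential detection, and Section 4 concludes. All proofs are in the Appendix.

*Notations.* We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, spectral and Frobenius norms. The letter $S$ denotes a set of $m$ streams, $\Pi_S$ is the coordinate projection onto $S$, and $\|x\|_{(m)}=\max_S|\Pi_Sx|$. We identify $\mu$ with its vector of values, and $A\sim B$ means $A/B\to1$ for numerical sequences.

Limits are taken along a sequence of problems in which $T\ge1$ and $\alpha\in(0,1/2]$ may vary. A sequence of powers $p$ has *efficacy $v$* if, for every $\varepsilon>0$,
$$\Phi\{(1-\varepsilon)v-z_\alpha\}-o(1)\le p\le\Phi\{(1+\varepsilon)v-z_\alpha\}+o(1).$$
The left and right inequalities define efficacy *at least* $v$ and *at most* $v$. For fixed $\alpha$, efficacy $v$ means $p=\Phi(v-z_\alpha)+o(1)$.

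## 2. Optimal Sampling Plans at the Detection Boundary

### 2.1. A Bound for All Designs

We first consider the power averaged over a Gaussian prior $\mu\sim\mathcal N(0,R)$, where $R\ne0$ is an arbitrary covariance matrix. Let
$$\lambda=\max_S\|R_{SS}\|,\qquad F=\max_S\|R_{SS}\|_F^2.$$

**Assumption 1 (Weak signal).** $T\lambda\to0$.

**Remark 1.** Under every design, the posterior covariance after $T$ stages is at least $R/(1+T\lambda)$; see (A.1). Assumption 1 therefore implies that no estimator is asymptotically better than zero in mean squared error. Testing remains possible because $T^2F$ need not be small.

Put $\bar\psi=\psi$ if $T=2$ and $\bar\psi=(1+\sqrt\psi)^2$ otherwise. Define
$$\kappa=\min\Big\{\bar\psi F,\ \ \lambda\max_S\operatorname{tr}R_{SS},\ \ \max_S\operatorname{tr}(\Pi_SR^2)\Big\}.\tag{2}$$

**Theorem 1.** Suppose Assumption 1 holds.

(i) Among designs without feedback and level-$\alpha$ tests, the best average power has efficacy $v_0$, where $v_0^2=T^2F/2$.

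(ii) Among all designs and level-$\alpha$ tests, the best average power has efficacy at most $v$, where
$$v^2=\tfrac12\{TF+T(T-1)\kappa\}.$$

**Corollary 1.** In Theorem 1,
$$\frac{v^2}{v_0^2}\le\frac{1+(T-1)\min\{\bar\psi,\ (\operatorname{rank}R)^{1/2}\}}{T}.$$

The proof shows why POS remains a natural idea for weak signals. Each stage contributes a within-stage term, bounded by $F/2$, plus the sum of the squared posterior means at the streams that it reads. The second term does not require the posterior mean to be accurate.

### 2.2. Multistage Tests With Many Covariates

Consider the alternative
$$\mathbb H_1:\ \mu(\mathbf s)=\theta^\top\mathbf s,\qquad|\theta|\ge\rho.\tag{3}$$

**Assumption 2 (Gaussian covariates).** The $\mathbf s_i$ are independent $\mathcal N(0,I_d)$ vectors, known from the start, and
$$\delta:=\max\{d/m,\ \psi(1+z_\alpha)/\sqrt d\}\to0.$$

Tests must have level $\alpha$ given the covariates, and power is averaged over the covariates. The minimax power is the supremum, over designs and tests, of the smallest power under $\mathbb H_1$.

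Let $M_S=\sum_{i\in S}\mathbf s_i\mathbf s_i^\top$. Reserve the first $m_0=\lceil m\sqrt\delta\rceil$ streams, and let $M_0$ be the corresponding matrix for them.

**Algorithm 1.** (*Sampling the largest squared predictions*)

*Step 1.* Set $W_0=0$.

*Step 2.* At time $t$, read the reserved streams and the $m-m_0$ other streams with the largest $(\mathbf s_i^\top W_{t-1})^2$, breaking ties by index. Set $W_t=W_{t-1}+\sum_{i\in S_t}\mathbf s_iX_{ti}$.

*Step 3.* Compute
$$Q_T=\tfrac12\Big(|W_T|^2-\sum_{t\le T}\operatorname{tr}M_{S_t}\Big),\qquad Y=(TM_0)^{-1/2}\sum_{t\le T}\sum_{i\le m_0}\mathbf s_iX_{ti}.$$

*Step 4.* Reject if $Q_T$ exceeds its upper $(1-\delta)\alpha$ null quantile given the covariates, or if $|Y|^2$ exceeds the upper $\delta\alpha$ quantile of $\chi^2_d$.

The algorithm does not use $\rho$. The reserved streams serve only to handle signals far above the boundary.

**Theorem 2.** Suppose Assumption 2 holds. The minimax power against (3) has efficacy $v$, where
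$$v^2=\frac{m^2\rho^4}{2d}\{T+\psi\,T(T-1)\},$$
and Algorithm 1 attains it. Over designs without feedback, the minimax power has efficacy $v_0$, where $v_0^2=T^2m^2\rho^4/(2d)$.

No set of $m$ streams is unusually informative about all directions at once. For any single direction, however, some set has $\psi$ times the usual information. The direction of $W_{t-1}$ is nearly orthogonal to $\theta$, yet it is the direction along which the next stage tests the evidence collected so far. Feedback applies the factor $\psi$ there.

**Remark 2.** When $v=O(1+z_\alpha)$, the proof gives the same efficacies for the prior $\theta\sim\mathcal N(0,\rho^2I_d/d)$, which then satisfies Assumption 1. This establishes the sharpness claimed in Section 1.3. The rank bound in Corollary 1 shows that this prior cannot yield a multiplier above $\sqrt d$, which explains the restriction on $\psi$.

**Remark 3.** Weighting a standard Gaussian prediction by its square, as POS does, raises its mean square to $\mathbb EZ^4=3$. Selecting the largest values raises it to $\psi$. At the ratio $q=0.02$ used in the simulations of Ren et al. (2022), $\psi\approx7.2$.

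### 2.3. Smooth Changes in Fixed Dimension

Fix $d$ and $\beta>0$. Let the covariates form the regular grid with $m_a=n^d$ points on the unit torus. Write $\|\mu\|_p^p=m_a^{-1}\sum_i|\mu(\mathbf s_i)|^p$. Let $c_\omega=m_a^{-1}\sum_i\mu(\mathbf s_i)e^{-2\pi\mathrm i\omega^\top\mathbf s_i}$ for $\omega\in\mathbb Z^d\cap(-n/2,n/2]^d$. Consider
$$\mathbb H_1':\quad\|\mu\|_2\ge\rho,\qquad\sum_\omega|\omega|^{2\beta}|c_\omega|^2\le1,\qquad a\|\mu\|_4^4\le\|\mu\|_2^4.\tag{4}$$
The last condition says that the change effectively occupies at least a fraction $a$ of the domain.

**Assumption 3 (Resolution and spread).** With $h=\rho^{1/\beta}$, we have $nh\to\infty$, $a\to0$ and $qh^{-d}/(a^{-1}+z_\alpha^2)\to\infty$.

Thus the changed region may shrink, as it does under the singular alternatives of Ren et al. (2022).

**Theorem 3.** Suppose Assumption 3 holds, and let $V_d$ be the volume of the unit ball. The minimax power against (4), over all designs, has efficacy $v$, where
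$$v^2=C_{\beta,d}\,T^2mm_a\,\rho^{4+d/\beta},\qquad C_{\beta,d}=\frac{2\beta+d}{(4\beta+d)V_d}\Big(\frac d{4\beta+d}\Big)^{d/(2\beta)}.$$
It is attained by a kernel test whose sensors fill randomly chosen cubes, slightly wider than $h$, and never move.

At a fixed level, the separation rate is therefore $(T^2mm_a)^{-\beta/(4\beta+d)}$. This improves the classical rate $(Tm)^{-2\beta/(4\beta+d)}$ by the factor $q^{\beta/(4\beta+d)}$, and no dynamic sampling improves even the constant.

For example, take $d=2$, $\beta=1$, fixed $T$ and $m\asymp m_a^{3/4}$. Assumption 3 holds at the boundary whenever $m_a^{-1/3}\ll a\ll1$, and the rate improves from $m_a^{-1/4}$ to $m_a^{-7/24}$.

## 3. Sequential Change Detection Based on Dynamic Sampling

Now let the mean in (1) be zero up to an unknown time $\tau$, and $\mu$ afterwards. A procedure consists of a design and a signal time $t_s$. Its in-control average run length, given the covariates, must be at least $\gamma$. Define the best probability of detection within delay $x$ as
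$$p(x)=\sup_{\text{procedures}}\ \inf_\mu\ \mathbb E\Big[\inf_\tau\Pr\nolimits_{\tau,\mu}(t_s\le\tau+x\mid t_s>\tau)\Big].$$
Here $\mu$ ranges over (3) or (4), and $\tau$ ranges over the times with $\Pr(t_s>\tau)>0$. The probability is conditional on the covariates, and the expectation averages over them when they are random.

**Theorem 4.** Suppose Assumption 2 or Assumption 3, as appropriate, holds with $\alpha=1/\gamma$. Let $D$ be given by the table, and suppose $D\to\infty$ and $\log D=o(\log\gamma)$.

| Alternative | Designs allowed | $D$ |
|---|---|---|
| (3) | all | $2(d\log\gamma/\psi)^{1/2}/(m\rho^2)$ |
| (3) | without feedback | $2(d\log\gamma)^{1/2}/(m\rho^2)$ |
| (4) | all | $\{2\log\gamma/(C_{\beta,d}\,mm_a\rho^{4+d/\beta})\}^{1/2}$ |

Then $p\{(1-\varepsilon)D\}\to0$ and $p\{(1+\varepsilon)D\}\to1$ for every $\varepsilon\in(0,1)$.

In the linear model, feedback thus divides the delay by $\sqrt\psi$. The procedure below attains each threshold. It uses the tests of Section 2 and borrows the idea of a warning stage from Ren et al. (2022, sec. 3.3).

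**Algorithm 2.** (*Warning and confirmation*)

*Step 1.* On new data, run the test with $T_1=\lceil\varepsilon D/4\rceil$ stages at level $\alpha_1=1/\log\gamma$. Repeat until it rejects.

*Step 2.* On new data, run the test with $T_2=\lceil(1+\varepsilon/4)D\rceil$ stages at level $1/\gamma$. Signal if it rejects, and otherwise return to Step 1.

## 4. Concluding Remarks

At the detection boundary, the value of following the estimated pattern depends on the geometry of the streams. On a low-dimensional grid, clumped sensors already sit where the posterior mean is large. With many covariates the posterior mean spreads over the whole pool, and selecting its extremes gains the factor $\psi$.

Our results are asymptotic, and we report no simulations. They do not cover the correlated or non-Gaussian noise allowed by Ren et al. (2022). The test in Theorem 3 uses $\beta$ and $\rho$. Theorem 4 controls the delay in probability rather than in expectation. For fixed $q$ and $T\ge3$, we only locate the best universal value of $\bar\psi$ between $\psi$ and $(1+\sqrt\psi)^2$.

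## Appendix: Proofs

We pass freely to subsequences. We use $\alpha\le e^{-z_\alpha^2/2}$, and $\log(1/\alpha)\sim z_\alpha^2/2$ as $\alpha\to0$. A 1-Lipschitz function of a standard Gaussian vector has variance at most one, and it deviates from its mean by more than $x$ with probability at most $2e^{-x^2/2}$. Two observations will recur.

**(O1)** To prove efficacy at most $v$, we may assume $v=O(1+z_\alpha)$, since otherwise the bound tends to one.

**(O2)** Suppose a statistic equals $N+\{1+o_p(1)\}v+o_p(1)$ with $N$ asymptotically standard normal. If its critical value is at most $\{1+o(1)\}z_\alpha+o(1)$, then the test has efficacy at least $v$. Indeed, the errors are $o_p(1+v)$ when $z_\alpha=O(1+v)$, and otherwise the claimed bound tends to zero.

**Lemma A.1.** Let $Z_t$ be adapted standard Gaussian vectors, each independent of the past. Let $b_t$ be predictable vectors and $G_t$ predictable symmetric matrices with $\|G_t\|\le\eta$. Let $w>0$ be deterministic, and put
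$$\Xi=\sum_t\{b_t^\top Z_t+\tfrac12(Z_t^\top G_tZ_t-\operatorname{tr}G_t)\},\qquad V=\sum_t(|b_t|^2+\tfrac12\|G_t\|_F^2).$$

(i) If $V\le w$ surely, $x>0$ and $\eta x/w\le1/2$, then $\Pr(\Xi\ge x)\le\exp\{-x^2(1-2\eta x/w)/(2w)\}$.

(ii) If $V/w\to1$ in probability and $\eta=o(\sqrt w)$, then $\Xi/\sqrt w$ is asymptotically standard normal.

(iii) Let $Y\sim\mathcal N(\nu,I)$ and $K\succeq0$, with $\|K\|(1+z_\alpha)=o(\|K\|_F)$. The level-$\alpha$ test of $\nu=0$ that rejects for large $Y^\top KY$ has efficacy at least $\nu^\top K\nu/(\sqrt2\|K\|_F)$.

*Proof.* For $|z|\eta\le1/2$, the conditional log moment generating function of the $t$th summand is
$$\tfrac{z^2}2b_t^\top(I-zG_t)^{-1}b_t-\tfrac12\{\log\det(I-zG_t)+z\operatorname{tr}G_t\}=\tfrac{z^2}2(|b_t|^2+\tfrac12\|G_t\|_F^2)(1+\epsilon_t),$$
where $|\epsilon_t|\le2|z|\eta$. Chernoff's bound with $z=x/w$ gives (i).

For (ii), delete all summands from the first time at which the running value of $V$ would exceed $2w$. This rule is predictable and changes $\Xi$ with probability $o(1)$. Fix $z$, and let $\Psi$ be the sum of the conditional log moment generating functions at $z/\sqrt w$. Then $\mathbb E\exp(z\Xi/\sqrt w-\Psi)=1$, while $\Psi$ is bounded and tends to $z^2/2$ in probability. The same identity at $2z$ bounds $\exp(z\Xi/\sqrt w)$ in $L^2$. Hence $\mathbb E\exp(z\Xi/\sqrt w)\to e^{z^2/2}$, which proves (ii).

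For (iii), take $w=\|K\|_F^2/2$ and write $Y=\nu+Z$, so that
$$\tfrac12(Y^\top KY-\operatorname{tr}K)=\tfrac12(Z^\top KZ-\operatorname{tr}K)+\nu^\top KZ+\tfrac12\nu^\top K\nu.$$
The middle term has variance at most $\|K\|\nu^\top K\nu$, so it is $o_p(\sqrt w+\nu^\top K\nu)$. After division by $\sqrt w$, the critical value is as required in (O2). This follows from (ii) if $\alpha$ is bounded below and from (i) if $\alpha\to0$. Now apply (ii) and (O2). □

We also use the following bound. For every $c\ge0$, $\|x\|_{(m)}^2\le mc+\sum_i(x_i^2-c)_+$. Taking $c=z_{q/2}^2$ gives
$$\mathbb E\|x\|_{(m)}^2\le m\psi\quad\text{whenever}\quad\mathbb E(x_i^2-c)_+\le\mathbb E(Z^2-c)_+\ \text{ for all }i.\tag{A.0}$$
No independence between coordinates is needed.

**Lemma A.2.** Suppose Assumption 2 holds, and let $H$ be the matrix with rows $\mathbf s_i^\top$. There is a rotation-invariant event $\mathcal G$, of probability tending to one, on which, uniformly over unit vectors $u$ and sets $S$,
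$$\|Hu\|_{(m)}^2\sim m\psi,\qquad\operatorname{tr}M_S\sim md,\qquad\|M_S\|_F^2\sim m^2d.$$
On $\mathcal G$ we also have $M_0\succeq\{1-o(1)\}m_0I$ and $M_{\{1,\dots,m\}}\succeq\{1-o(1)\}mI$.

*Proof.* Let $\xi$ be standard Gaussian in $\mathbb R^{m_a}$. By (A.0), $\mathbb E\|\xi\|_{(m)}^2\le m\psi$. For $q'=(1-\varepsilon)q$, let $J$ count the coordinates with $|\xi_i|>z_{q'/2}$. It is binomial with mean $(1-\varepsilon)m\to\infty$. Hence
$$\mathbb E\|\xi\|_{(m)}^2\ge\psi(q')\,\mathbb E\{J\,\mathbb I(J\le m)\}\ge\{1-\varepsilon-o(1)\}m\psi.$$
Since $\|\xi\|_{(m)}$ has variance at most one, $\mathbb E\|\xi\|_{(m)}\sim\sqrt{m\psi}$.

Gordon's (1985) inequalities state that, for any norm $\|\cdot\|_*\le|\cdot|$,
$$\mathbb E\|\xi\|_*-\sqrt d\le\mathbb E\min_{|u|=1}\|Hu\|_*\le\mathbb E\max_{|u|=1}\|Hu\|_*\le\mathbb E\|\xi\|_*+\sqrt d.$$
The minimum and maximum are 1-Lipschitz in $H$, and $d=o(m)$, so the first claim follows. The same inequalities, for the Euclidean norm and the first $m_0$ or $m$ rows, give the two eigenvalue bounds because $d=o(m_0)$.

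For fixed $S$, both $(\operatorname{tr}M_S)^{1/2}$ and $\|M_S\|_F^{1/2}$ are Schatten norms of a submatrix of $H$, and both are 1-Lipschitz. The first has mean $\sqrt{md}+O(1)$. The second has mean at most $\{md(m+d+1)\}^{1/4}$. There are at most $(e/q)^m=e^{O(m\psi)}$ sets $S$, so all deviations from these means are $O_p(\sqrt{m\psi})$. This is $o\{(m^2d)^{1/4}\}$ because $\psi^2=o(d)$. Finally, $\|M_S\|_F^2\ge(\operatorname{tr}M_S)^2/d$. □

We now turn to the prior $\mathcal N(0,R)$. Under any design the posterior at time $t$ is $\mathcal N(\hat\mu_t,\Sigma_t)$, where
$$\Sigma_t=R^{1/2}(I+A_t)^{-1}R^{1/2},\qquad A_t=\sum_{j\le t}R^{1/2}\Pi_{S_j}R^{1/2},\qquad\|A_t\|\le t\lambda.\tag{A.1}$$
Under the marginal law of the data, the increment $\hat\mu_t-\hat\mu_{t-1}$ is conditionally $\mathcal N(0,C_t)$. Here $C_t=\Sigma_{t-1}-\Sigma_t\preceq\Sigma_{t-1}\Pi_{S_t}\Sigma_{t-1}$, and $C_t$ is a function of $S_1,\dots,S_t$ alone.

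For $0\preceq\Sigma\preceq R$, the Cauchy–Schwarz inequality gives $\|\Sigma_{SS'}\|_F^2\le\|\Sigma_{SS}\|_F\|\Sigma_{S'S'}\|_F\le F$. In the same way, $\|\Sigma_{SS'}\|\le\lambda$. Therefore, for every $S$,
$$\operatorname{tr}(\Pi_SC_t)\le F,\qquad\|\Pi_SC_t\Pi_S\|\le\lambda^2.\tag{A.2}$$

**Proposition A.1.** Under every design, $\mathbb E\|\hat\mu_t\|_{(m)}^2\le t\kappa$ for $1\le t<T$.

*Proof.* Write $\mu=R^{1/2}\vartheta$ with $\vartheta$ standard Gaussian, and let $\hat\vartheta_t$ be its posterior mean. Then
$$\mathbb E\hat\vartheta_t\hat\vartheta_t^\top=\mathbb E\{I-(I+A_t)^{-1}\}\preceq\mathbb EA_t.$$
We have $\|\hat\mu_t\|_{(m)}^2\le\lambda|\hat\vartheta_t|^2$ and $\|\hat\mu_t\|_{(m)}^2\le\hat\vartheta_t^\top R\hat\vartheta_t$. Taking expectations gives the second and third bounds in (2).

For the first bound, suppose first that $T=2$, so $t=1$. Given $S_1$, write $\hat\mu_{1i}=U_i^{1/2}\xi_i$, where $U_i=(C_1)_{ii}$ and each $\xi_i$ is standard normal. Let $U_*$ be the $m$th largest $U_i$. Then
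$$\|\hat\mu_1\|_{(m)}^2\le U_*\|\xi\|_{(m)}^2+\sum_i(U_i-U_*)_+\xi_i^2.$$
By (A.0), the expectation is at most $\psi\{mU_*+\sum_i(U_i-U_*)_+\}$. The braces contain the sum of the $m$ largest $U_i$, which is at most $F$ by (A.2).

For general $t$, put $U_{ji}=\sum_{l\le j}(C_l)_{ii}$ and $\bar U=tF/m$. By (A.2), any $m$ of the $U_{ti}$ sum to at most $tF$. So fewer than $m$ of them exceed $\bar U$, and $\sum_i(U_{ti}-\bar U)_+\le tF$.

Choose predictable weights $p_{ji}\in[0,1]$ such that $\sum_{l\le j}p_{li}^2(C_l)_{ii}=\min(\bar U,U_{ji})$. Put $y_i=\sum_{j\le t}p_{ji}(\hat\mu_{ji}-\hat\mu_{j-1,i})$. If $Z$ is an independent standard normal variable, then $y_i+(\bar U-U_{ti})_+^{1/2}Z$ is exactly $\mathcal N(0,\bar U)$, as its moment generating function shows. Jensen's inequality and (A.0) now give $\mathbb E\|y\|_{(m)}^2\le m\psi\bar U=\psi tF$.

Since $(1-p)^2\le1-p^2$ on $[0,1]$, we also have $\mathbb E|\hat\mu_t-y|^2\le\mathbb E\sum_i(U_{ti}-\bar U)_+\le tF$. Minkowski's inequality completes the proof. □

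**Proposition A.2.** Under every design and for $t<T$, we have $\|\hat\mu_t\|_{(m)}\le\sqrt{t\kappa}+r_t$ with $\mathbb Er_t^2\le t\lambda^2$.

*Proof.* Set $f_t(x;S_1,\dots,S_t)=\|x\|_{(m)}$ and define, backwards in $j$,
$$f_{j-1}(x;S_1,\dots,S_{j-1})=\max_{S_j}\mathbb Ef_j(x+C_j^{1/2}Z;S_1,\dots,S_j),$$
where $Z$ is a standard Gaussian vector. Each $f_j$ is 1-Lipschitz in $x$ for the norm $\|\cdot\|_{(m)}$. The number $f_0(0)$ equals $\mathbb E\|\hat\mu_t\|_{(m)}$ for the design that always chooses a maximizer. By Proposition A.1, it is at most $\sqrt{t\kappa}$.

Under an arbitrary design, $f_j(\hat\mu_j;S_1,\dots,S_j)$ is a supermartingale. By (A.2), $\|C_j^{1/2}z\|_{(m)}\le\lambda|z|$, so each step has conditional variance at most $\lambda^2$. Take $r_t$ to be the martingale part in its Doob decomposition. □

**Proof of Theorem 1.** We start with (ii). Let $P_1$ be the marginal law under the prior and $\Lambda=dP_1/dP_0$. Under $P_1$, the $t$th observation vector is $\nu_t+(I+G_t)^{1/2}Z_t$, where $\nu_t=(\hat\mu_{t-1})_{S_t}$ and $G_t=(\Sigma_{t-1})_{S_tS_t}$. With $b_t=(I+G_t)^{1/2}\nu_t$ in Lemma A.1,
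$$\log\Lambda=\Xi+\tfrac12\sum_t\{|\nu_t|^2+\operatorname{tr}G_t-\log\det(I+G_t)\}\le\Xi+V/2.\tag{A.3}$$
Here $\|G_t\|\le\lambda$, $\|G_t\|_F^2\le F$ and $|\nu_t|\le\|\hat\mu_{t-1}\|_{(m)}$. Proposition A.2 and Minkowski's inequality give
$$\sqrt V\le\sqrt{1+\lambda}\,\{v+O_p(T\lambda)\}.$$

Fix $\varepsilon'>0$ and let $\sqrt w=(1+\varepsilon')v+\varepsilon'$. Then $P_1(V\le w)\to1$. Give the tester one more observation with unit variance, whose mean is zero under $P_0$ and $(w-V)_+^{1/2}$ under $P_1$. (The same principle underlies the adaptive composition of Gaussian experiments in Smith and Thakurta 2022.) In the enlarged experiment (A.3) still holds, and $P_1(V=w)\to1$.

For any level-$\alpha$ rejection event $\mathcal R$ and any $c$,
$$P_1(\mathcal R)\le e^c\alpha+\mathbb E_1(1-e^c/\Lambda)_+.\tag{A.4}$$
There are three cases.

- If $v$ is bounded and $\alpha$ is bounded below, take $c=\sqrt w\,z_\alpha-w/2$. By (A.3) and Lemma A.1(ii), the right side of (A.4) is at most
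$$e^c\alpha+\mathbb E(1-e^{c-w/2-\sqrt wZ})_++o(1)=\Phi(\sqrt w-z_\alpha)+o(1).$$
Now let $\varepsilon'\downarrow0$.
- If $v$ is bounded and $\alpha\to0$, the first case applied at arbitrarily small fixed levels shows that the power tends to zero.
- If $v\to\infty$, the claim for a given $\varepsilon$ needs proof only when $z_\alpha\ge(1+\varepsilon/2)v$. Take $c=(1+\varepsilon')w/2$, with $\varepsilon'$ so small that $e^c\alpha\to0$. Since $\log\Lambda\le w/2+O_p(\sqrt w)$, the right side of (A.4) tends to zero.

This proves (ii).

For (i), condition on the design and regard all $Tm$ observations as a single stage. Then $\nu=0$, and $G$ has the same nonzero eigenvalues as $A_T$. Hence $\|G\|\le T\lambda$ and $V\le T^2F/2$. The argument above gives efficacy at most $v_0$.

Conversely, read a set $S$ attaining $F$ at every time, and put $K=TR_{SS}$. The vector $Y=T^{-1/2}\sum_tX_{t,S}$ is $\mathcal N(0,I+K)$ under $P_1$. Thus $(Y^\top KY-\operatorname{tr}K)/2=\Xi+v_0^2$, with $b=0$, $G=K+K^2$ and $V\sim v_0^2$. The claim is trivial unless $v_0$ is bounded below and $z_\alpha=O(v_0)$. In that case $\|K\|(1+z_\alpha)=o(v_0)$, so Lemma A.1(i),(ii) and (O2) apply. □

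**Proof of Corollary 1.** In (2), use $\lambda\le\sqrt F$ and $\operatorname{tr}R_{SS}\le(F\operatorname{rank}R)^{1/2}$. □

**Proof of Theorem 2.** We condition on covariates in $\mathcal G$. By Lemma A.2, $\max_S\|M_S\|\sim m\psi$.

*Step 1: upper bounds on the power.* Let $\theta\sim\mathcal N(0,\sigma^2I_d)$ with $\sigma^2=(1+\varepsilon)\rho^2/d$. Then $|\theta|\ge\rho$ with probability tending to one. For $R=\sigma^2HH^\top$, Lemma A.2 gives
$$\lambda\sim\sigma^2m\psi,\qquad F\sim\sigma^4m^2d,\qquad\kappa\le\{1+o(1)\}\psi F.$$
Moreover, $T\lambda=O(v_0\psi/\sqrt d)\to0$ by (O1), since $v_0\le v$. Theorem 1 gives both upper bounds as $\varepsilon\downarrow0$.

The bound $v_0$ is attained by reading the first $m$ streams throughout and using the chi-squared test. This follows from Lemma A.2 and Lemma A.1(iii) with $K=I_d$. It remains to analyze Algorithm 1, which has level $\alpha$ by construction.

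*Step 2: the statistic under a Gaussian prior.* Let $\theta\sim\mathcal N(0,\sigma^2I)$, where now $\sigma\ge0$ is any sequence with $\zeta:=\sigma^2Tm\psi\to0$. The case $\sigma=0$ is the null hypothesis. Write $W=W_{t-1}$ and $M=M_{S_t}$. Before stage $t$, the posterior is $\mathcal N(PW,P)$, where
$$P=\sigma^2\Big(I+\sigma^2\sum_{j<t}M_{S_j}\Big)^{-1},\qquad\|P-\sigma^2I\|=O(\zeta\sigma^2).$$
Thus $W_t-W=u+G_t^{1/2}Z_t$, with $u=MPW$ and $G_t=M+MPM$. Consequently $Q_t-Q_{t-1}$ is the $t$th summand of $\Xi$, with $b_t=G_t^{1/2}(W+u)$, plus the drift
$$k_t=W^\top u+\tfrac12|u|^2+\tfrac12\operatorname{tr}(MPM).$$

The set $S_t$ contains the $m-m_0$ largest squared predictions. By Lemma A.2, $W^\top MW=\{1+o(1)\}m\psi|W|^2$. Also $|u|=O(\sigma^2m\psi)|W|$ and $M\preceq G_t\preceq\{1+O(\zeta)\}M$. Hence the $t$th summand $V_t$ of $V$ satisfies
$$V_t=\{1+o(1)\}(m\psi|W_{t-1}|^2+m^2d/2),\qquad k_t=\{1+o(1)\}\sigma^2V_t.\tag{A.5}$$
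By the definition of $Q_t$,
$$|W_t|^2=2Q_t+\{1+o(1)\}tmd.\tag{A.6}$$
All these $o(1)$ terms are bounded by one deterministic null sequence.

It follows that $\mathbb E|W_t|^2\le(1+3\zeta/T)\mathbb E|W_{t-1}|^2+2md$. Therefore $\mathbb E|W_t|^2=O(Tmd)$ and $\mathbb EV=O(T^2m^2d\psi)$. This gives
$$\max_{t\le T}\mathbb E|Q_t|\le(\mathbb EV)^{1/2}+2\sigma^2\mathbb EV=O\{Tmd(\sqrt{\psi/d}+\zeta)\}=o(Tmd).$$
Insert this bound and (A.6) in (A.5), recalling that $W_0=0$. We obtain $V/w\to1$ in probability, where
$$w=\tfrac12m^2d\{T+\psi T(T-1)\}.$$
Furthermore, $\|G_t\|(1+z_\alpha)/\sqrt w=O(\delta)$. Lemma A.1(ii) yields
$$Q_T/\sqrt w=N+\{1+o_p(1)\}\sigma^2\sqrt w,\tag{A.7}$$
with $N$ asymptotically standard normal. If $\sigma^2\ge\rho^2/d$, then $\sigma^2\sqrt w\ge v$.

*Step 3: the critical value.* If $\alpha$ is bounded below, (A.7) with $\sigma=0$ shows that the critical value of $Q_T/\sqrt w$ is $z_\alpha+o(1)$.

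If $\alpha\to0$, stop the null martingale $Q_t$ when it first exceeds $x=(1+\varepsilon)z_\alpha\sqrt w$. Since $x=o(Tmd)$, (A.5) and (A.6) show that the stopped martingale surely has $V\le\{1+o(1)\}w$. By Lemma A.1(i),
$$P_0(Q_T>x)\le\exp[-\{1-o(1)\}(1+\varepsilon)^2z_\alpha^2/2]=o(\alpha).$$
So (O2) applies in both cases. The test based on $Q_T$ has average power of efficacy at least $v$ whenever $\sigma^2\ge\rho^2/d$ and $\zeta\to0$.

*Step 4: fixed alternatives.* Take any sequence of alternatives with norms $r\ge\rho$, and put $\sigma^2=r^2/d$.

Suppose first that $\zeta\to0$. Averaged over the covariates, the probability that $\mathcal G$ occurs and $Q_T$ rejects is a function $\pi(|\theta|)$ of the norm alone, by rotation invariance. On $\mathcal G$, the Kullback–Leibler divergence between the laws of the data under $\theta$ and $\theta'$ is at most $Tm\psi|\theta-\theta'|^2$. Let $\theta\sim\mathcal N(0,\sigma^2I)$ and $\theta'=r\theta/|\theta|$. Then
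$$\mathbb E|\theta-\theta'|^2\le\mathbb E(|\theta|^2-r^2)^2/r^2=2\sigma^2.$$
Pinsker's inequality gives $|\mathbb E\pi(|\theta|)-\pi(r)|\le\sqrt\zeta\to0$. Step 3 now gives the required power.

Suppose instead that $\zeta$ is bounded below. The reserved statistic $Y$ is Gaussian with identity covariance, and the squared length of its mean is at least $Tm_0r^2/2$. Dividing by $\sqrt{2d}$ gives a quantity of order at least $\sqrt{d\delta}/\psi\ge(1+z_\alpha)\delta^{-1/2}$. On the other hand,
$$1+z_{\delta\alpha}=O\{1+z_\alpha+\log^{1/2}(1/\delta)\}.$$
This is of smaller order, and it is also $o(\sqrt d)$. By Lemma A.1(iii), the chi-squared test rejects with probability tending to one. □

**Proof of Theorem 3.** Let $g(\xi)=(1-|\xi|^{2\beta})_+$ and $r=h^{-1}\{(4\beta+d)/d\}^{1/(2\beta)}$. Then $r\to\infty$ and $r=o(n)$. Direct integration gives
$$\int g=\frac{2\beta V_d}{2\beta+d},\qquad\frac{\int|\xi|^{2\beta}g}{\int g}=\frac d{4\beta+d},\qquad\frac{\int g^2}{\int g}=\frac{4\beta}{4\beta+d}.\tag{A.8}$$

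*Step 1: upper bound on the power.* We use Ermakov's least favorable spectrum. Put $r'=r(1+2\varepsilon)^{-1/(2\beta)}$. Let $\mu$ be the real stationary centered Gaussian field with
$$\mathbb E|c_\omega|^2=(1+\varepsilon)\rho^2g(\omega/r')\Big/\sum_{\omega'}g(\omega'/r').$$
By (A.8) and Chebyshev's inequality, $\|\mu\|_2^2/\rho^2\to1+\varepsilon$ and $\sum|\omega|^{2\beta}|c_\omega|^2\to(1+\varepsilon)/(1+2\varepsilon)$ in probability. Also $\mathbb E\|\mu\|_4^4=3(1+\varepsilon)^2\rho^4$ and $a\to0$. Hence (4) holds with probability tending to one.

The eigenvalues of $R$ are $m_a\mathbb E|c_\omega|^2$, and $R^2$ has constant diagonal. So $F$ and $\kappa$ are both at most $\max_S\operatorname{tr}(\Pi_SR^2)=q\operatorname{tr}R^2$. By (A.8),
$$\tfrac12T^2q\operatorname{tr}R^2=\{1+O(\varepsilon)+o(1)\}v^2.$$
Finally, $(T\lambda)^2\le T^2\|R\|^2=O\{v^2/(qr^d)\}\to0$ by (O1). Apply Theorem 1 and let $\varepsilon\downarrow0$.

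*Step 2: the kernel.* Set $\ell_1=\lceil Ln/r\rceil$ and $\ell_2=L^{d+1}\ell_1$. By Assumption 3, the integer $L$ can tend to infinity so slowly that
$$L^d\ell_2/n\to0,\qquad\ell_2^d(a^{-1}+z_\alpha^2)/m\to0.\tag{A.9}$$
Index the grid by $j\in\mathbb Z_n^d$, and let $|j_l|$ denote cyclic distance from zero. Let $K$ be the circulant matrix with entries
$$K(j)=\prod_{l=1}^d\Big(1-\frac{|j_l|}{\ell_1}\Big)_+\cdot\frac1{m_a}\sum_\omega g(\omega/r)e^{2\pi\mathrm i\omega^\top j/n}.$$
Its eigenvalues are the convolution of $g(\cdot/r)$ with a product of Fejér probability distributions. Each factor gives mass at most $n/(4\ell_1k^2)$ to the frequency $k\ne0$, and so concentrates on $|k|=o(r)$. Since $g$ is uniformly continuous, the eigenvalues equal $g(\omega/r)+o(1)$ uniformly. They all lie in $[0,1]$.

Using $g(\xi)\ge1-|\xi|^{2\beta}$, we obtain, uniformly under (4),
$$\mu^\top K\mu\ge m_a\big[\{1-o(1)\}\|\mu\|_2^2-r^{-2\beta}\big]\ge m_a\|\mu\|_2^2\Big\{\frac{4\beta}{4\beta+d}-o(1)\Big\}.\tag{A.10}$$
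We also have $\sum_j|K(j)|\le(2\ell_1)^dK(0)=O(L^d)$.

*Step 3: the design.* Pack $J=\lfloor n/\ell_2\rfloor^d$ disjoint cubes, each with $\ell_2$ grid points per side, into the grid. Translate the packing uniformly at random. Select $k=\min(J,\lfloor m/\ell_2^d\rfloor)$ of the cubes at random, and read all their streams at every time. Any remaining sensors are ignored. By (A.9), $k/J\sim q$.

For a cube $B$, put $y_B=\mu_B^\top K_{BB}\mu_B\in[0,|\mu_B|^2]$. Two points within the range of $K$ fail to lie in a common cube with probability at most $d(\ell_2/n+\ell_1/\ell_2)=o(L^{-d})$. Hence
$$\mathbb E\Big|\sum_By_B-\mu^\top K\mu\Big|=o(m_a\|\mu\|_2^2).$$
Given the translation, the sum of $y_B$ over the selected cubes has mean $(k/J)\sum_By_B$. By (4) and (A.9), its variance is at most
$$\frac kJ\sum_By_B^2\le\frac kJ\,\ell_2^d\,m_a\|\mu\|_4^4=o(m^2\|\mu\|_2^4).$$
Together with (A.10), this shows that the selected sum is at least $m\|\mu\|_2^2\{4\beta/(4\beta+d)-o_p(1)\}$.

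*Step 4: the test.* Let $\tilde K$ be block diagonal, with the blocks $K_{BB}$ of the selected cubes. Let $Y$ be $T^{-1/2}$ times the sum of the $T$ response vectors. Reject for large $Y^\top\tilde KY$.

The $k$ blocks are identical, so $\|\tilde K\|/\|\tilde K\|_F\le k^{-1/2}=o\{1/(1+z_\alpha)\}$. By Parseval's identity,
$$\|\tilde K\|_F^2\le m\sum_jK(j)^2\le q\sum_\omega g(\omega/r)^2\sim qr^d\int g^2.$$
Lemma A.1(iii), applied given the design, yields efficacy at least
$$\frac{4\beta}{4\beta+d}\cdot\frac{Tm\rho^2}{(2qr^d\int g^2)^{1/2}}.$$
This equals $v$ by (A.8). □

**Proof of Theorem 4.** In each row of the table, the efficacy with $T\to\infty$ stages is asymptotic to $(T/D)\sqrt{2\log\gamma}$. Assumptions 2 and 3 remain true at levels larger than $1/\gamma$.

*Lower bound.* We follow the argument of Lai (1998). Let $T=\lfloor(1-\varepsilon)D\rfloor$. Given the covariates, some $\tau$ satisfies $P_0(t_s\le\tau+T\mid t_s>\tau)\le T/\gamma$. Otherwise we would have
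$$\mathbb E_0t_s\le T\sum_{k\ge0}P_0(t_s>kT)<\gamma.$$
Given $t_s>\tau$, the earlier data act as randomization whose law does not involve $\mu$. The next $T$ stages therefore form a test of level $\alpha=T/\gamma$, for which $z_\alpha\sim\sqrt{2\log\gamma}$. Its smallest power tends to zero by Theorem 2 or 3.

*Upper bound.* Call a warning test, together with the confirmation that it may trigger, a cycle. Each cycle gives a false signal with probability at most $1/\gamma$, so the average run length is at least $\gamma$. In the second row of the table, both tests read the first $m$ streams, so the design has no feedback.

By Theorem 2 or 3, both tests have power tending to one uniformly in $\mu$. Suppose time $\tau+1$ belongs to a warning test. Whatever the outcome of that test, a signal follows within $2T_1+T_2\le(1+\varepsilon)D$ steps, with probability at least the product of the two powers.

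It remains to bound the conditional probability that $\tau+1$ belongs to a confirmation. Let $u(t)$ be the null probability that a cycle starts at time $t+1$. The unconditional probability in question is at most $\alpha_1\sum u(t)$, where the sum is over $\tau-T_1-T_2<t\le\tau-T_1$.

Split this range into $k=\lceil T_2/T_1\rceil$ intervals of length at most $T_1$. Within one interval, the starting events are disjoint. Each of them leads to $t_s>\tau$ if the next $k+1$ warning tests accept. So the sum of $u(t)$ over one interval is at most $(1-\alpha_1)^{-k-1}P_0(t_s>\tau)$. The conditional probability is therefore at most $k\alpha_1(1-\alpha_1)^{-k-1}$, which tends to zero uniformly in $\tau$. □
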